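# Tracing Robust Solutions under Uncertain Constraints in One Pass: The Role of the Modulus of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao and Zhang proposed to obtain the robust solutions for all uncertainty radii from one proximal point pass, started at the most robust solution. Their one-pass theory concerns uncertain linear objectives. We study uncertain constraints with norm-ball uncertainty sets. We assume that each constraint is convex in the decision and Lipschitz in the perturbation, and that some perturbation direction shifts it by a constant, as an uncertain right-hand side does. A condition number $\kappa$ quantifies these assumptions.

We prove that every such program admits an exact pass **if and only if the uncertainty set is 2-uniformly smooth**. The reason is a hidden convexity. If $\rho(x)$ is the largest radius that a decision $x$ withstands and $\beta$ is the smoothness constant, then $\rho^{-q}$ is convex for all positive $q\ge\beta\kappa^2-2$. Concavity in the perturbation is not needed.

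For an arbitrary norm ball with modulus of smoothness $\mu$, and $\kappa\ge4$, the worst-case number of proximal steps needed to cover a doubling of the radius with accuracy $\varepsilon$ is

$$\Theta\big(\min\{1/\varepsilon,\ \kappa/\mu^{-1}(\varepsilon)\}\big),$$

with absolute constants. The lower bound applies to every list of solutions, even when they may be mixed. Each step is a convex program, and the bounds count steps rather than arithmetic operations.

## 1 Introduction

A user of robust optimization seldom knows in advance how large the uncertainty set should be. The usual remedy is to solve the model at many radii and compare cost with protection (Bertsimas and Sim, 2004; Lam and Qian, 2019). Hao and Zhang (2024) suggested computing the most robust solution, running the proximal point method from it on the nominal objective, and reading the other robust solutions off the iterates. Their exact result, and the geometry developed in Hao and Zhang (2025), concern an uncertain linear objective. The radius then multiplies a convex penalty, so the robust solutions form a regularization path. Recent guarantees for early stopping, such as Wei et al. (2026), concern the same kind of path.

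Many robust models have uncertain *constraints* (Ben-Tal and Nemirovski, 1999). The feasible region then changes shape with the radius, and the model is not jointly convex in the decision and the radius. For this case, Hao and Zhang (2024, Section 4.5) return to one saddle-point computation per parameter value. Other work that treats the radius as a variable uses relaxations (Schröder et al., 2026).

We determine when a single pass is possible for the class of constraints described in Assumption 1.

- For a 2-uniformly smooth uncertainty set, an explicit kernel makes every proximal iterate an exact robust solution (Theorem 1).
- For every other norm ball, some program with one uncertain linear constraint admits no exact kernel (Theorem 2).
- For every norm ball, the modulus of smoothness determines the worst-case number of steps, independently of the dimension and the number of constraints (Theorem 3). For fixed $\kappa\ge4$, the order is $\varepsilon^{-1/2}$ for ellipsoids, $\varepsilon^{-1/p}$ for $\ell_p$ balls with $1<p<2$, and $\varepsilon^{-1}$ for polytopes.

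Whether nested convex sets are the sublevel sets of a convex function is a classical question of de Finetti (1949) and Fenchel (1953); see also Kannai (1977). It is known there that curvature helps and that nonparallel flat faces are an obstruction. The closest precursor of Theorem 1 is due to Henrion and Strugarek (2008). For a linear constraint with Gaussian coefficients, they prove concavity of negative order for the ratio of slack to standard deviation, on a region where that ratio is large. Van Ackooij and Malick (2019) develop generalized concavity for further chance constraints.

Bounds of order $\varepsilon^{-1/2}$ are known for convex curves and regularization paths (Dudley, 1974; Rote, 1992; Giesen et al., 2012; Mairal and Yu, 2012). Ndiaye et al. (2019) relate path complexity to the regularity of the loss. To our knowledge, the convexity theorem for nonlinear constraints, its converse, and the sharp dependence on the uncertainty set are new.

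## 2 Problem Setting and Main Idea

### 2.1 Notations

The uncertainty set $\Xi\subset\mathbb R^d$, with $d\ge2$, is the unit ball of a norm $\|\cdot\|$. The dual norm is $\|\cdot\|_*$. We write $e$ for the all-ones vector, $a_+=\max\{a,0\}$, and $\operatorname{ri}$ for relative interior. We set $0^{-q}=+\infty$ for $q>0$. Constants in $O(\cdot)$ are absolute.

### 2.2 Problem Setting

Let $\mathcal X\subset\mathbb R^n$ be compact and convex. Let $g_1,\dots,g_m:\mathcal X\times\mathbb R^d\to\mathbb R$ be continuous, and convex in their first argument. At radius $r\ge0$, the robust counterpart is

$$(\mathrm{RC}_r)\qquad V(r)=\min_{x\in K_r}\langle c,x\rangle,\qquad K_r=\{x\in\mathcal X:\ g_i(x,\xi)\le0\ \text{ for all } i \text{ and all }\xi\in r\Xi\}.$$

**Assumption 1.** There is $\kappa\ge1$ such that each constraint has a direction $w_i$, with $\|w_i\|\le1$, satisfying

$$g_i(x,\xi+\theta w_i)=g_i(x,\xi)+\theta,\qquad |g_i(x,\xi)-g_i(x,\xi')|\le\kappa\|\xi-\xi'\|$$

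for all $x,\xi,\xi'$ and all real $\theta$.

Constraints may be multiplied by positive constants to meet this normalization.

**Example 1.**

- Let $g(x,\xi)=f(x)+\langle\xi,z(x)\rangle$, where $z$ is affine and does not vanish on the affine hull of $\mathcal X$. Minimum-norm duality gives Assumption 1 with $\kappa=\max_{\mathcal X}\|z\|_*/\min_{\operatorname{aff}\mathcal X}\|z\|_*$. This covers linear constraints whose coefficients and right-hand side are all uncertain. It also covers the simplex model of Hao and Zhang.
- Let $g(x,(\zeta,s))=f(x,\zeta)+\eta s$, where $\eta>0$ and $f$ is $L$-Lipschitz in $\zeta$. For the Euclidean ball, $\kappa^2=1+L^2/\eta^2$. The function $f$ need not be concave or differentiable in $\zeta$.

The *robustness radius* of a decision is the size of the smallest perturbation that exhausts one of its constraints:

$$\rho(x)=\min_i\ \min\{\|\xi\|:\ g_i(x,\xi)\ge0\}.$$

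We assume that $\mathcal D=\{x\in\mathcal X:\rho(x)>0\}$ is nonempty and put $r_{\max}=\max\rho$. Maximizers of $\rho$ are called *most robust*. The function $\rho^{-q}$ is taken to be $+\infty$ outside $\mathcal D$.

To measure accuracy, fix $0<R\le r_{\max}/2$ with $\Delta:=V(2R)-V(R)>0$. A finite set $S\subset\mathcal X$ is an **$\varepsilon$-menu** for $[R,2R]$ if, for every $r\in[R,2R]$, some $x\in\operatorname{conv}S$ satisfies

$$\rho(x)\ge r-\varepsilon R,\qquad \langle c,x\rangle\le V(r)+\varepsilon\Delta .$$

A uniform grid of radii gives a menu of size $O(1/\varepsilon)$.

### 2.3 Main Idea

Mix two decisions equally, and let $\xi$ be the smallest perturbation that exhausts a constraint $i$ of the mixture. By convexity, the values of that constraint at the two decisions have a nonnegative sum under $\xi$. Hence, for some $\theta$, the perturbation $\xi+\theta w_i$ exhausts it for one decision and $\xi-\theta w_i$ does so for the other. The radius of the mixture therefore falls below the average radius by at most

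$$\tfrac12\big(\|\xi+\theta w_i\|+\|\xi-\theta w_i\|\big)-\|\xi\|.$$

This is a second difference of the norm. For a smooth norm it is quadratic in $\theta$, and a change of scale on the radius absorbs it. At a corner it can be linear, and no change of scale suffices.

## 3 Technical Preliminaries

### 3.1 Proximal Passes and the Central Path

A **kernel** is a closed convex function $\varphi$ that is finite on $\mathcal D$, infinite outside $\mathcal X$, and minimized only at most robust solutions. Starting from $x_0\in\arg\min\varphi$ and $\pi_0=0$, a **pass** with parameters $\lambda_k>0$ computes

$$x_{k+1}\in\arg\min_x\ \langle c,x\rangle+\lambda_k\big[\varphi(x)-\varphi(x_k)-\langle\pi_k,x-x_k\rangle\big],\qquad \pi_{k+1}=\pi_k-c/\lambda_k .$$

This is the Bregman proximal point method with subgradients (Kiwiel, 1997). Put $t_k=\sum_{j<k}\lambda_j^{-1}$. Since $\pi_k=-t_kc$, the update is equivalent to

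$$x_k\in\arg\min_x\ \varphi(x)+t_k\langle c,x\rangle. \tag{1}$$

This is the correspondence with the central path of Iusem et al. (1999).

A kernel is **exact** if, for every $c$ and every pass, each iterate $x_k$ with $k\ge1$ solves $(\mathrm{RC}_r)$ for some $r$.

### 3.2 Smoothness of the Uncertainty Set

The modulus of smoothness of $\Xi$ is

$$\mu(t)=\max_{\|\xi\|=\|\eta\|=1}\tfrac12\big(\|\xi+t\eta\|+\|\xi-t\eta\|\big)-1 .$$

The set $\Xi$ is *2-uniformly smooth with constant $\beta$* if

$$\|\xi+\eta\|^2+\|\xi-\eta\|^2\le2\|\xi\|^2+2\beta\|\eta\|^2\qquad\text{for all }\xi,\eta. \tag{2}$$

We use the following standard facts (Lindenstrauss and Tzafriri, 1979, Section 1.e; Ball et al., 1994).

- **F1.** The function $\mu$ is convex, and $\sqrt{1+t^2}-1\le\mu(t)\le t$.
- **F2.** Suppose that $1-\|(a+b)/2\|_*\ge\gamma\|a-b\|_*^2$ for some $\gamma>0$ and all dual unit vectors within some fixed positive distance of each other. Then (2) holds for some $\beta$.
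- **F3.** Ellipsoids have $\beta=1$. The $\ell_p$ ball has $\beta=p-1$ for $2\le p<\infty$, and $\mu(t)=(1+t^p)^{1/p}-1$ for $1\le p\le2$.

**Lemma 1 (Growth of the Modulus and Nearly Flat Dual Segments).** *Let $0<\varepsilon\le1/3$ and $\tau=\mu^{-1}(\varepsilon)$. Then $\tau^2\le3\varepsilon$, and:*

*(a) $\mu(t)\le\varepsilon+6\varepsilon t^2/\tau^2$ for all $t\ge0$.*

*(b) If $\varepsilon\le10^{-3}$, there are unit vectors $\xi,\eta$ and dual vectors $y,y'$ with*

$$\langle\xi,y\rangle=\langle\xi,y'\rangle=1,\qquad \|y\|_*,\|y'\|_*\le1+50\varepsilon,\qquad\langle\eta,y-y'\rangle\ge\varepsilon/\tau .$$

Part (a) is a classical growth estimate, stated with explicit constants.

### 3.3 The Robustness Radius

**Lemma 2 (Reduction to One Line in the Uncertainty Space).** *Under Assumption 1, $\rho$ is continuous, $K_r=\{\rho\ge r\}$ for $r>0$, and $\mathcal D$ is convex and dense in $K_0$.*

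*Fix $\bar x\in\mathcal D$ and put $r=\rho(\bar x)$. There are a continuous concave function $\theta$ on $\mathcal X$ with $\theta(\bar x)=0$, a unit vector $\xi$, and a vector $w$ with $\|w\|\le1$, such that $N(s)=\|\xi+sw\|$ satisfies:*

*(a) $\rho(x)\le rN(\theta(x))$ for all $x\in\mathcal X$.*

*(b) The right derivative $p=N'_+(0)$ is at least $1/\kappa$.*

*(c) $\rho(x)\le r(1+\theta(x)/\kappa)_+$ whenever $\theta(x)\le0$.*

Both lemmas are proved in Appendix A.

## 4 Theory: Robust Solutions under Uncertain Constraints as a Proximal Trajectory

### 4.1 Exact Result: Smooth Uncertainty Sets

**Theorem 1 (Hidden Convexity and Exactness of One Pass).** *Suppose that Assumption 1 and inequality (2) hold. Let $q>0$ and $q\ge\beta\kappa^2-2$. Then $\varphi=\rho^{-q}$ is convex and is an exact kernel. More precisely, for every $c$:*

*(a) Each iterate $x_k$, $k\ge1$, solves $(\mathrm{RC}_r)$ at $r=\rho(x_k)$. These radii are nonincreasing, and $\langle c,x_k\rangle\to V(0)$ if $t_k\to\infty$.*

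*(b) If $0<r<r_{\max}$ and $V(r)>V(0)$, every solution of $(\mathrm{RC}_r)$ is an iterate of some pass with this kernel.*

Section 5 shows that the exponent is optimal for ellipsoids.

### 4.2 Implication of Theorem 1

Under these hypotheses, the robust counterpart is jointly convex in $(x,r^{-q})$. The theorem also applies to each constraint separately. Thus, if constraint $i$ has its own radius $r_i$, the optimal cost is a convex function of $(r_1^{-q},\dots,r_m^{-q})$.

Squaring the kernel leads to an explicit step rule. In the setting of Theorem 1, take $F=\rho^{-q}$ below.

> **Algorithm 1: One Pass for Uncertain Constraints**
>
> **Input:** $F,q,\varepsilon,R$, and $\Delta=V(2R)-V(R)$.
>
> 1. Let $x_0$ be a most robust solution, and set $t_1=\varepsilon(2R)^{-2q}/\Delta$.
> 2. Run the pass with kernel $F^2$ and $t_{k+1}=(1+\sqrt{q\varepsilon})\,t_k$.
> 3. Stop at the first $K$ with $t_K\ge R^{-2q}/(\varepsilon\Delta)$.
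>
> **Return** $x_1,\dots,x_K$.

**Proposition 1 (Accuracy of the Geometric Step Rule).** *Let Assumption 1 hold, $0<\varepsilon\le1/5$, and $1\le q\le1/\varepsilon$. Suppose that a kernel $F$ satisfies*

$$e^{-2q\varepsilon}\rho^{-q}\le F\le\rho^{-q}. \tag{3}$$

*Then Algorithm 1 returns a $6\varepsilon$-menu for $[R,2R]$ in $O\big(\sqrt{q/\varepsilon}+\log(1/\varepsilon)/\sqrt{q\varepsilon}\big)$ steps. Only consecutive iterates need to be mixed.*

The proof is in Appendix B. Each step may cost as much as one robust solve. The saving over a grid lies in the number of steps.

### 4.3 Proof of Theorem 1

First suppose that $q>\beta\kappa^2-2$. Fix $\bar x\in\mathcal D$ and apply Lemma 2. By (2), the function $N(s)^2-\beta s^2$ is concave, so

$$N(s)^2\le1+2ps+\beta s^2 .$$

As $s\to0$,

$$(1+2ps+\beta s^2)^{-q/2}=1-qps+\tfrac q2\big((q+2)p^2-\beta\big)s^2+o(s^2).$$

The quadratic coefficient is positive because $p\ge1/\kappa$. By Lemma 2(a) and the continuity of $\theta$,

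$$\rho(x)^{-q}\ge r^{-q}\big(1-qp\,\theta(x)\big)\qquad\text{for $x$ near $\bar x$}. \tag{4}$$

The right side is convex, and equality holds at $\bar x$.

A continuous function with such a local minorant at every point is convex. Indeed, suppose that it exceeds its chord somewhere on a segment, and take the last point at which the excess is maximal. The midpoint inequality centered there fails for all small increments, contradicting the minorant.

Hence $\rho^{-q}$ is convex on $\mathcal D$. The case $q=\beta\kappa^2-2$ follows by taking a limit. The sublevel sets are the compact sets $K_r$, so $\varphi$ is a kernel.

For (a), let $\rho(y)\ge\rho(x_k)$. Then $\varphi(y)\le\varphi(x_k)$, and (1) gives $\langle c,y\rangle\ge\langle c,x_k\rangle$. Comparing (1) at consecutive indices shows that the costs are nonincreasing and the values $\varphi(x_k)$ are nondecreasing. Moreover,

$$\langle c,x_k\rangle\le\langle c,y\rangle+\varphi(y)/t_k\qquad\text{for every }y\in\mathcal D.$$

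Density of $\mathcal D$ in $K_0$ gives the limit.

For (b), write $(\mathrm{RC}_r)$ with the single convex constraint $\varphi\le r^{-q}$. A most robust solution satisfies it strictly. Thus there is a multiplier $\omega\ge0$ such that every solution minimizes $\langle c,\cdot\rangle+\omega\varphi$ over $\mathcal D$. If $\omega=0$, then $V(r)=V(0)$. Hence $\omega>0$, and we take $t_1=1/\omega$. ∎

### 4.4 Converse: Smoothness Is Necessary

**Theorem 2 (Characterization of Exactness).** *Fix $\Xi$ and $\kappa>1$. The following are equivalent.*

1. *$\Xi$ is 2-uniformly smooth.*
2. *Every program satisfying Assumption 1 with this $\kappa$ has an exact kernel.*
3. *Every such program with a single constraint, affine in $x$ and in $\xi$ separately, has an exact kernel.*

The kernel may depend on all the constraint data, but not on $c$. The proof of necessity uses only first iterates. It therefore also covers the differentiable Bregman method of Hao and Zhang, whose first step is (1) with the kernel given by the Bregman distance to the starting point. The main step is the following obstruction.

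**Proposition 2 (Curvature Forced by an Exact Kernel).** *Let $Z$ be compact and convex, and let $h:Z\to[1,\kappa]$ be convex and continuous. Suppose that $\mathcal X=Z\times[0,\kappa]$ and $K_r=\{(z,s)\in\mathcal X:rh(z)\le s\}$, so that $\rho(z,s)=s/h(z)$. If an exact kernel exists, there is $\gamma>0$ such that*

$$\frac{h(z)+h(z')}2-h\Big(\frac{z+z'}2\Big)\ge\gamma\big(h(z)-h(z')\big)^2\qquad\text{for all }z,z'\in Z. \tag{5}$$

Both results are proved in Appendix B. The proposition also shows that the shift direction in Assumption 1 cannot simply be dropped. With a Euclidean ball, the constraint $\xi_1z\le s$ for $z\in[1,2]$ has $h(z)=z$, which violates (5).

### 4.5 Sharp Step Count: Arbitrary Norm Balls

**Theorem 3 (The Modulus of Smoothness Determines the Number of Steps).** *Let $\Xi$ be any norm ball, let $0<\varepsilon\le1/3$, and put*

$$M=\min\Big\{\frac1\varepsilon,\ \frac{\kappa}{\mu^{-1}(\varepsilon)}\Big\}.$$

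*(a) Every program satisfying Assumption 1 has a kernel with the following property. For every $c$ and every $0<R\le r_{\max}/2$ with $\Delta>0$, some pass of $O(M)$ steps produces an $\varepsilon$-menu for $[R,2R]$. Only consecutive iterates need to be mixed.*

*(b) If $\kappa\ge4$, there is a robust linear program over a simplex, satisfying Assumption 1, for which every $\varepsilon$-menu for $[1,2]$ has more than $M/5000$ elements.*

The upper bound rests on an approximate form of Theorem 1.

**Proposition 3 (Approximate Hidden Convexity).** *Under Assumption 1, let $0<\varepsilon\le1/3$, $\tau=\mu^{-1}(\varepsilon)$, and $q=72\kappa^2\varepsilon/\tau^2$. The closed convex envelope $F$ of $\rho^{-q}$ is a kernel satisfying (3).*

The proofs are in Appendix B. The step sizes in Theorem 3(a) depend on the instance. In the parameter range of Proposition 1, Algorithm 1 supplies explicit ones at the price of its additional logarithmic term. We make no claim about the cost of evaluating the envelope.

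## 5 Performance of One Pass: Worked Examples

### 5.1 Common Uncertainty Sets

For fixed $\Xi$ and $\kappa\ge4$, Theorems 1–3 give the following as $\varepsilon\to0$.

| Uncertainty set | Order of $\mu(t)$ | Exact kernel for every program under Assumption 1 | Worst-case order of steps |
|---|---|---|---|
| Ellipsoid | $t^2$ | Yes | $\varepsilon^{-1/2}$ |
| $\ell_p$ ball, $2<p<\infty$ | $t^2$ | Yes | $\varepsilon^{-1/2}$ |
| $\ell_p$ ball, $1<p<2$ | $t^p$ | No | $\varepsilon^{-1/p}$ |
| Box, budgeted set, any polytope | $t$ | No | $\varepsilon^{-1}$ |

For polytopes, the uniform grid is therefore optimal in the worst case, up to a constant depending on the polytope.

### 5.2 Ellipsoidal Constraints on the Simplex

Consider the model of Hao and Zhang (2024, Section 4.5), with $\Sigma\succ0$:

$$\langle c_i,x\rangle+r\sqrt{\langle x,\Sigma x\rangle}\le b_i\quad(i=1,\dots,m),\qquad x\ge0,\quad\langle e,x\rangle=1 .$$

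**An exact kernel.** Example 1 gives $\kappa^2=\langle e,\Sigma^{-1}e\rangle\max_j\Sigma_{jj}$. For every positive $q\ge\kappa^2-2$, an exact kernel is

$$\varphi(x)=\max_i\left(\frac{\sqrt{\langle x,\Sigma x\rangle}}{b_i-\langle c_i,x\rangle}\right)^{q},\qquad x\in\mathcal D.$$

**The exponent is sharp.** Suppose that $\Sigma^{-1}e\ge0$. Follow the segment from the minimum-variance point to a vertex of largest variance. In a suitable affine parameter $y\in[0,\sqrt{\kappa^2-1}]$, the standard deviation is $h=h_0\sqrt{1+y^2}$. For a positive affine slack $s$, put $\sigma=s'/s$. The second derivative of $(h/s)^q$ has the sign of

$$(\log h)''+\sigma^2+q\big((\log h)'-\sigma\big)^2 .$$

At any given $y$, we can choose one constraint so that $\sigma=\frac q{q+1}(\log h)'$. The expression becomes $\big(1-\frac{y^2}{q+1}\big)/(1+y^2)^2$. It is negative for some admissible $y$ whenever $0<q<\kappa^2-2$.

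**Replacing the standard deviation by the variance changes the path.** Hao and Zhang make this replacement in their saddle-point reformulation. Take one constraint, with $c,c_1,e$ linearly independent. Suppose that a point $x>0$ solves both versions, and put $s=b_1-\langle c_1,x\rangle$. Both constraints are active there. Optimality puts both gradients,

$$c_1+s\,\Sigma x/h^2\qquad\text{and}\qquad c_1+2s\,\Sigma x/h^2,$$

in $\operatorname{span}\{c,e\}$. Then $c_1$ lies in that span, a contradiction. The two paths thus share no point in the relative interior of the simplex.

## A Proofs of Results in Section 3

**Proof of Lemma 1.** By F1, $\tau\le1$ and $\varepsilon\ge\sqrt{1+\tau^2}-1\ge\tau^2/3$.

(a) If $t>1/2$, then $\mu(t)\le t\le2t^2\le6\varepsilon t^2/\tau^2$.

Let $0<t\le1/2$. Fix unit vectors $\xi,\eta$, and put $N(s)=\|\xi+s\eta\|$, $\sigma=\tau/2$ and $k=\lceil t/\sigma\rceil$. For integers $|j|<k$, we have $N(j\sigma)\ge1/2$. Convexity of $\mu$ makes $a\mapsto a\mu(\sigma/a)$ nonincreasing. Hence

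$$N((j+1)\sigma)+N((j-1)\sigma)-2N(j\sigma)\le2N(j\sigma)\,\mu\big(\sigma/N(j\sigma)\big)\le\mu(2\sigma)=\varepsilon .$$

Summing with weights $k-|j|$ gives $N(k\sigma)+N(-k\sigma)-2\le k^2\varepsilon$. Since $N(s)+N(-s)$ is nondecreasing for $s\ge0$,

$$2\mu(t)\le(1+2t/\tau)^2\varepsilon\le2\varepsilon+8\varepsilon t^2/\tau^2.$$

(b) Let $\xi,\eta$ attain $\mu(\tau)$. Choose dual unit vectors $a,a'$ that norm $\xi+\tau\eta$ and $\xi-\tau\eta$, respectively. Put

$$\ell=\langle\eta,a-a'\rangle,\qquad\delta=2-\langle\xi,a+a'\rangle\ge0 .$$

Then $\tau\ell=2\varepsilon+\delta$. Testing $\xi\pm2\tau\eta$ against $a,a'$ gives $2\mu(2\tau)\ge4\varepsilon+\delta$. By (a), $\delta\le46\varepsilon$.

Set $y=a/\langle\xi,a\rangle$ and $y'=a'/\langle\xi,a'\rangle$. Their norms are at most $(1-\delta)^{-1}\le1+50\varepsilon$. Also,

$$\|y-a\|_*+\|y'-a'\|_*\le\frac{\delta}{1-\delta}\le2\tau\ell\le\ell/2 .$$

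Therefore $\langle\eta,y-y'\rangle\ge\ell/2\ge\varepsilon/\tau$. ∎

**Proof of Lemma 2.** The shift identity gives $g_i\big(x,\xi-g_i(x,\xi)w_i\big)=0$. Taking $\xi=0$ shows that $\rho$ is bounded. If $(i,\xi)$ attains $\rho(x)$, shifting along $w_i$ gives

$$\rho(x')\le\rho(x)+|g_i(x,\xi)-g_i(x',\xi)|.$$

Uniform continuity on compact sets now implies that $\rho$ is continuous.

If $\rho(x)\ge r>0$, all constraints are negative in the interior of $r\Xi$, so $x\in K_r$. If $\rho(x)<r$, a small shift of a minimizing perturbation violates a constraint within $r\Xi$. Thus $K_r=\{\rho\ge r\}$.

The set $\mathcal D=\{x:g_i(x,0)<0\text{ for all }i\}$ is convex. Segments from one of its points show that it is dense in $K_0$.

Let $(i,r\xi)$ attain $\rho(\bar x)=r$, with $\|\xi\|=1$. Put $w=w_i$ and $\theta(x)=-g_i(x,r\xi)/r$. This function is concave, and $\theta(\bar x)=0$ because $\bar x\in K_r$.

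Part (a) follows from $g_i\big(x,r(\xi+\theta(x)w)\big)=0$.

For (b), let $s>0$. At $r(\xi+sw)$, the function $g_i(\bar x,\cdot)$ equals $rs$, whereas it is nonpositive on $r\Xi$. That point is at distance $r(N(s)-1)$ from $r\Xi$. The Lipschitz bound gives $s\le\kappa(N(s)-1)$.

For (c), put $a=(1+\theta(x)/\kappa)_+$. Then $g_i(x,ar\xi)\ge r|\theta(x)|-\kappa r(1-a)\ge0$. ∎

## B Proofs of Results in Section 4

**Proof of Proposition 1.** Put $\eta=\sqrt{q\varepsilon}\le1$. The number of steps is at most $2+\log(4^q\varepsilon^{-2})/\log(1+\eta)$, which gives the stated bound.

Write $u_k=F(x_k)$, $v_k=\langle c,x_k\rangle$ and $\sigma_k=t_k/(2u_k)$. Differentiating (1) along segments from $x_k$, and using convexity of $F$, gives

$$F(y)\ge u_k+\sigma_k\big(v_k-\langle c,y\rangle\big)\qquad\text{for all }y. \tag{6}$$

The costs $v_k$ are nonincreasing. If $v_k>v_{k+1}$, the chord slope $\bar\sigma=(u_{k+1}-u_k)/(v_k-v_{k+1})$ lies in $[\sigma_k,\sigma_{k+1}]$. Since $u_{k+1}\sigma_{k+1}=(1+\eta)u_k\sigma_k$, neither factor grows by more than $1+\eta$.

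Let $x\in[x_k,x_{k+1}]$, and let $y\in\mathcal D$ have the same cost. By convexity and (6),

$$F(x)-F(y)\le(u_{k+1}-u_k)(1-\sigma_k/\bar\sigma)\le\eta^2u_k\le q\varepsilon F(y).$$

If $v_k=v_{k+1}$, then directly $F(x)\le F(y)$. In either case, (3) gives $\rho(x)\ge e^{-3\varepsilon}\rho(y)$. This serves every $r\in[R,2R]$ with $V(r)\in[v_K,v_1]$.

Comparing $x_K$ with a solution of $(\mathrm{RC}_R)$ in (1) gives $v_K\le V(R)+\varepsilon\Delta$. If $V(r)<v_K$, then (6) gives $u_K\le r^{-q}$, so $x_K$ serves $r$.

Finally, let $y$ solve $(\mathrm{RC}_{2R})$. Consider any $x\in[x_1,y]$ with cost at least $V(2R)-2\Delta$. By (1) and convexity,

$$F(x)^2\le F(y)^2+2t_1\Delta\le(1+2\varepsilon)(2R)^{-2q}.$$

Hence $\rho(x)\ge2Re^{-3\varepsilon}>R$. If $v_1<V(R)$, some such $x$ would cost less than $V(R)$, which is impossible. The bound therefore applies to $x_1$ itself, and $x_1$ serves all $r$ with $V(r)>v_1$.

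In each case the radius is at least $e^{-3\varepsilon}r\ge r-6\varepsilon R$. ∎

**Proof of Proposition 2.** Let $\varphi$ be exact, let $x\in\operatorname{ri}\mathcal X$, and take $\pi\in\partial\varphi(x)$. Then $x$ is a possible first iterate for $c=-\pi$. Exactness gives

$$\langle\pi,y-x\rangle\le0\qquad\text{whenever }\rho(y)\ge\rho(x). \tag{7}$$

*The kernel depends only on the radius.* Fix $r\in(0,1)$ and a segment $z(t)$ in $\operatorname{ri}Z$. The curve $x(t)=(z(t),rh(z(t)))$ lies in $\operatorname{ri}\mathcal X$. Both it and $\varphi(x(t))$ are locally Lipschitz. Wherever both are differentiable, the subgradient inequality gives $(\varphi\circ x)'=\langle\pi,x'\rangle$. Applying (7) in both directions along the curve shows that this is zero. Thus

$$\varphi(z,s)=\psi\big(s/h(z)\big)\qquad\text{for }z\in\operatorname{ri}Z,\ \ 0<s/h(z)<1.$$

The function $\psi$ is convex, and it is nonincreasing by (7). If it were constant on an interval, $\varphi$ would have a local, hence global, minimizer that is not most robust. Therefore $\psi$ is strictly decreasing.

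*Convexity forces curvature.* A convex function has a second-order expansion almost everywhere. Choose such a point $r<1/(2\kappa)$ for $\psi$. Since $\psi'(r)<0$, there are $C>0$ and a small $t_0>0$ such that

$$\tfrac12\big[\psi(r(1-t))+\psi(r(1+t))\big]\le\psi\big(r(1-Ct^2)\big)\qquad(0\le t\le t_0).$$

Take $z,z'\in\operatorname{ri}Z$ with $\delta=h(z)-h(z')\ge0$. Let $\bar h$ be the average of these two values, and let $h_m$ be the value at the midpoint. Apply convexity of $\varphi$ to $(z,r(1-t)h(z))$ and $(z',r(1+t)h(z'))$. Their midpoint has radius $r(\bar h-t\delta/2)/h_m\in(0,1)$. This radius must be at least $r(1-Ct^2)$. Consequently,

$$\bar h-h_m\ge t\delta/2-C\kappa t^2 .$$

Choose $t=\gamma'\delta$, where $\gamma'=\min\{t_0/\kappa,\,1/(4C\kappa)\}$. This gives (5) with $\gamma=\gamma'/4$. Continuity extends it to $Z$. ∎

**Proof of Theorem 2.** Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Assume 3. For a unit vector $w$, put

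$$Z_w=\{z:\langle w,z\rangle=1,\ \|z\|_*\le\kappa\},\qquad g((z,s),\xi)=\langle\xi,z\rangle-s .$$

On $Z_w\times[0,\kappa]$, this constraint satisfies Assumption 1. Proposition 2 gives (5) for $h=\|\cdot\|_*$, with a constant $\gamma_w>0$.

Let $O_w$ be the set of dual unit vectors $a$ with $\langle w,a\rangle>1/\kappa$. For $a,b\in O_w$, put $h_a=1/\langle w,a\rangle$ and $h_b=1/\langle w,b\rangle$, ordered so that $h_a\ge h_b$. Then $h_aa$ and $h_bb$ lie in $Z_w$, and

$$h_a-h_b\ge|\langle w,a-b\rangle|,\qquad\|h_aa+h_bb\|_*\ge h_a\|a+b\|_*-(h_a-h_b).$$

Substituting in (5) gives

$$1-\|(a+b)/2\|_*\ge(\gamma_w/\kappa)\langle w,a-b\rangle^2 . \tag{8}$$

Every dual unit vector lies in $O_{w_1}\cap\dots\cap O_{w_d}$ for some basis of unit vectors $w_1,\dots,w_d$. Finitely many of these open intersections cover the dual sphere. By the Lebesgue number lemma, any two sufficiently close dual unit vectors lie in a common one. For each of the finitely many bases, $\max_j|\langle w_j,\cdot\rangle|$ is a norm equivalent to $\|\cdot\|_*$. Thus (8) gives the hypothesis of F2. ∎

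**Proof of Proposition 3.** Fix $\bar x\in\mathcal D$ and use Lemma 2. We claim the following global version of (4):

$$\rho(x)^{-q}\ge e^{-2q\varepsilon}r^{-q}\big(1-qp\,\theta(x)\big)\qquad(x\in\mathcal X). \tag{9}$$

Write $\theta=\theta(x)$ and $y=qp\theta$. The claim is trivial if $y\ge1$. Otherwise put $E=-q^{-1}\log(1-y)$. We must show that $\rho(x)/r\le e^{E+2\varepsilon}$.

If $y\le-2p^2\kappa^2$, then

$$e^{|y|/(p\kappa)}\ge1+\frac{y^2}{2p^2\kappa^2}\ge1+|y|.$$

This says that $\theta/\kappa\le E$. Lemma 2(c) gives $\rho(x)/r\le e^{\theta/\kappa}\le e^E$.

If $-2p^2\kappa^2<y<1$, then $1+|y|\le3p^2\kappa^2$, because $p\kappa\ge1$. The inequality $-\log(1-y)\ge y+\frac{y^2}{2(1+|y|)}$ gives

$$E\ge p\theta+\frac{q\theta^2}{6\kappa^2}=p\theta+\frac{12\varepsilon\theta^2}{\tau^2}.$$

Also $N(-\theta)\ge1-p\theta$. By Lemmas 2(a) and 1(a),

$$\rho(x)/r\le N(\theta)\le1+p\theta+2\mu(|\theta|)\le1+E+2\varepsilon\le e^{E+2\varepsilon}.$$

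This proves (9).

The right side of (9) is continuous and convex on $\mathcal X$, so it minorizes $F$. Evaluating at $\bar x$ proves (3) on $\mathcal D$. Outside $\mathcal X$, $F$ is infinite. For $x\in\mathcal X\setminus\mathcal D$, the lower bound in (3) makes $F$ unbounded on a segment from $\mathcal D$ to $x$. Convexity then forces $F(x)=\infty$.

It remains to identify the minimizers. Clearly $\min F=r_{\max}^{-q}$. If $x\notin K_{r_{\max}}$, choose an affine function $\ell$ that is positive at $x$ and negative on $K_{r_{\max}}$. By compactness, $r_{\max}^{-q}+\gamma\ell\le\rho^{-q}$ for small $\gamma>0$. Hence $F(x)>\min F$. ∎

**Proof of Theorem 3(a).** We construct a $7\varepsilon$-menu. This suffices because convexity gives $\mu^{-1}(\varepsilon/7)\ge\mu^{-1}(\varepsilon)/7$. Take $\tau,q,F$ from Proposition 3 and use the kernel $F^2$. Lemma 1 gives $q\ge24$.

*The pass can visit any decreasing sequence of intermediate costs.* Define

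$$W(v)=\min\{F(x):\langle c,x\rangle\le v\},\qquad P(v)=W(v)^{-1/q}.$$

The function $W$ is convex, and it is finite and continuous for $v>V(0)$. It first attains its minimum at $V(r_{\max})$. Hence $W$ is strictly decreasing, and $W^2$ is strictly convex, on $(V(0),V(r_{\max}))$.

Given $v_1>v_2>\cdots$ in this interval, choose $t_k\in-\partial(W^2)(v_k)$. These numbers are positive and strictly increasing, so they define a pass. By (1), its iterates satisfy $\langle c,x_k\rangle=v_k$ and $F(x_k)=W(v_k)$.

*Reduction to a plane curve.* By continuity, choose $v_1\in(V(R)+\varepsilon\Delta,\,V(2R))$ with $P(v_1)\ge(2-\varepsilon)R$. Put $I=[V(R)+\varepsilon\Delta,\,v_1]$. By (3),

$$R\le P\le2Re^{2\varepsilon}\le4R\qquad\text{on }I.$$

For $r\in[R,2R]$, the point $v\in I$ nearest to $V(r)$ satisfies $v\le V(r)+\varepsilon\Delta$ and $P(v)\ge r-\varepsilon R$.

It is enough to inscribe a polygonal line in the graph of $W$ over $I$ such that, for each $v\in I$, it contains a point $(\hat v,\hat u)$ with

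$$\hat v\le v+\varepsilon\Delta,\qquad\hat u\le(1+q\varepsilon)W(v). \tag{10}$$

Indeed, the corresponding mixture of consecutive iterates costs at most $V(r)+2\varepsilon\Delta$. By convexity of $F$ and (3), its radius is at least $e^{-3\varepsilon}P(v)\ge r-7\varepsilon R$.

*Counting the vertices.* A uniform grid on $I$ achieves (10) with $O(1/\varepsilon)$ vertices. Since $\sqrt{q/\varepsilon}=\sqrt{72}\,\kappa/\tau$, this proves the result when $q\varepsilon>1$.

Suppose that $q\varepsilon\le1$. On $I$, the function $W$ varies by a factor of at most $4^q$. Cut $I$ into $J\le2q+1$ intervals on each of which it varies by a factor of at most two. Let the $j$th interval have length $\Delta_j$ and minimum value $W_j$. Measure the two axes there in units of $\varepsilon\Delta$ and $q\varepsilon W_j$. The graph becomes a convex arc that turns through at most $\pi/2$ and has length at most

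$$L_j=\frac{\Delta_j}{\varepsilon\Delta}+\frac1{q\varepsilon}\ge1 .$$

We use the standard subdivision of a convex arc (Dudley, 1974; Rote, 1992). Cut it into $O(\sqrt{L_j})$ pieces, each of length at most $\sqrt{L_j}$ and with interior turning at most $1/\sqrt{L_j}$. Each piece lies within distance one of its chord, which gives (10). By Cauchy–Schwarz,

$$\sum_j\sqrt{L_j}\le\sqrt{J\Big(\frac1\varepsilon+\frac J{q\varepsilon}\Big)}=O\big(\sqrt{q/\varepsilon}\big)=O(\kappa/\tau).$$

Taking the smaller of the two constructions gives $O(M)$ steps. ∎

**Proof of Theorem 3(b).** Put $\tau=\mu^{-1}(\varepsilon)$ and $L=\lfloor M/5000\rfloor$. If $L=0$, the claim holds because a menu is nonempty. Otherwise $\varepsilon\le1/5000$. Take $\xi,\eta,y,y'$ from Lemma 1(b), and define

$$w=\tfrac15\big(\eta-\langle\eta,y'\rangle\xi\big)+\tfrac2\kappa\xi,\qquad z^-=\frac{y'}{\langle w,y'\rangle},\qquad z^+=\frac{y}{\langle w,y\rangle}.$$

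Then $\|w\|\le1$, $\langle w,y'\rangle=2/\kappa$, and $\langle w,y\rangle\ge2/\kappa+\varepsilon/(5\tau)$. Consequently,

$$\langle w,z^\pm\rangle=1,\qquad\|z^\pm\|_*\le(1+50\varepsilon)\langle\xi,z^\pm\rangle\le\kappa,\qquad H:=\frac{\langle\xi,z^-\rangle}{\langle\xi,z^+\rangle}\ge1+\frac{\kappa\varepsilon}{10\tau}. \tag{11}$$

*The instance.* Let $\mathcal X$ be the simplex with coordinates $x_0,\dots,x_L$. Put $r_l=1+l/L$ and $c=(r_0,\dots,r_L)$. For $j=0,\dots,L$, impose the uncertain constraint

$$g_j(x,\zeta)=\sum_lx_l\big(\langle\zeta,z_{jl}\rangle-r_l\|z_{jl}\|_*\big)\le0,\qquad z_{jl}=\begin{cases}z^-,&l<j,\\ z^+,&l\ge j.\end{cases}$$

Assumption 1 holds by (11). Vertex $l$ has both cost and robustness radius $r_l$. Constraint $0$ gives $\rho(x)\le\langle c,x\rangle$. Hence $V(r_l)=r_l$, $r_{\max}=2$ and $\Delta=1$.

*Each radius requires its own vertex.* Suppose that $\rho(x)\ge r_j-\varepsilon$ and $\langle c,x\rangle\le r_j+\varepsilon$. Put

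$$A=\sum_{l<j}x_l(r_j-r_l),\qquad B=\sum_{l>j}x_l(r_l-r_j).$$

The cost bound says that $B\le A+\varepsilon$. Evaluate constraint $j$ at $\zeta=(r_j-\varepsilon)\xi$. Using (11) and $r_l\le2$,

$$\sum_lx_l\langle\xi,z_{jl}\rangle(r_j-r_l)\le101\varepsilon\sum_lx_l\langle\xi,z_{jl}\rangle .$$

Dividing by $\langle\xi,z^+\rangle$ gives $HA-B\le101\varepsilon H$. Thus $(H-1)A\le102\varepsilon H$, and (11) yields

$$A\le102\varepsilon+1020\,\tau/\kappa,\qquad A+B\le205\varepsilon+2040\,\tau/\kappa\le2245/M .$$

Since the radii are spaced by $1/L$, we obtain $1-x_j\le L(A+B)<1/2$.

The convex hull of any $\varepsilon$-menu therefore contains, for each $j$, a point with $x_j>1/2$. The menu itself must then contain such a point. No point of the simplex has two coordinates above $1/2$, so the menu has at least $L+1>M/5000$ elements. ∎
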